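# GRADIENT CONCENTRATION BY RESCALING: A SHORT PROOF OF THE AGRASS THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subject identity leaves a strong trace in the gradients of EEG models. The theorem behind the AGraSS optimizer explains this in a latent input model: as the strength $\rho$ of a rank-$q$ subject variation grows, the subject gradient keeps projections of constant order on the first $q$ singular modes of the task gradient, and projections of size $O(\rho^{-1})$ on all others. The existing proof treats activation changes, probe fitting, the spectral head and the spectral tail by separate estimates. We replace the first two by one inequality and the last two by one linear system. The resulting proof uses the same assumptions, covers any fixed number of probe steps in a single pass, and also gives a convergence rate for the head projections.

## 1 INTRODUCTION

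EEG recordings differ markedly between individuals, and learned representations inherit these differences (Lin et al., 2026). Anonymous (2026), hereafter *the AGraSS paper*, observes a similar effect in gradients: the gradient of a subject classifier projects mainly onto the leading singular modes of the task gradient. Theorem 1 of that paper derives this pattern for a random ReLU encoder.

The proof, in Appendix A.7 of that paper, is the only one we know. It bounds the probability that an activation gate changes, expands the gradients, and analyzes head and tail by different arguments. It then solves the probe recursion and goes through head and tail again. How much of this work does the theorem need?

We show that most of these steps can be merged. Dividing inputs and labels by $\rho$ turns the whole procedure, probe fitting included, into a small perturbation of a noiseless problem with zero labels. Every projection can then be read off from that problem.

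This note makes two contributions:

- **A shorter proof of the full theorem.** It uses one elementary lemma and two standard facts. It needs no gate-change probability, no closed form for the fitted probe, and no singular-vector perturbation theorem.
- **A slightly sharper conclusion.** The same argument shows that the head projections converge at rate $O(\rho^{-1})$.

## 2 THEORETICAL RESULT

**Model and assumptions.** We use the setting of Appendix A.7 of the AGraSS paper. The input is

$$X=\underbrace{\rho\,Qr_s}_{\text{subject variation}}+\underbrace{\xi}_{\text{class component and noise}},\qquad Q\in\mathbb R^{d\times q},\quad Q^\top Q=I_q. \tag{1}$$

The subject $s$ is uniform on $\{1,\dots,N_s\}$ and has one-hot label $e_s$. The one-hot task label is $y$, and $\xi=\mu_y+\varepsilon$. The joint law of $(s,y,\xi)$ does not depend on $\rho$, and $\mathbb E\|\xi\|^2<\infty$. Expectations are always over $(s,y,\xi)$.

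The encoder is $h_W(x)=\operatorname{ReLU}(Wx)$, where $W\in\mathbb R^{m\times d}$ and $1\le q<r:=\min(m,d)$. The task classifier is $A\in\mathbb R^{n_c\times m}$, and the initial subject probe is $C_0\in\mathbb R^{N_s\times m}$. The matrices $W,A,C_0$ and the vectors $r_1,\dots,r_{N_s}\in\mathbb R^q$ are independent nondegenerate Gaussians, drawn once for all $\rho$.

For a classifier $D$ and a label $\ell$, let $\mathcal L_\ell(W,D)=\frac12\mathbb E\|Dh_W(X)-\ell\|^2$. We write $\mathcal L_{\rm task}$ when $\ell=y$ and $\mathcal L_{\rm sub}$ when $\ell=e_s$. Gradients are expected per-sample gradients with $\operatorname{ReLU}'(0)=0$. These are the ordinary derivatives when the preactivations are almost surely nonzero, as the AGraSS paper assumes.

For any matrix $D$ with $m$ columns, put

$$h_s=h_W(Qr_s),\qquad H=\mathbb E\,h_sh_s^\top,\qquad \mathcal K(D)=\mathbb E\Big[\big((D^\top Dh_s)\odot\mathbf 1_{\{WQr_s>0\}}\big)r_s^\top\Big]. \tag{2}$$

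The nondegeneracy condition of the AGraSS paper (its Eq. 22) is that the singular values of $\mathcal K(A)\in\mathbb R^{m\times q}$ satisfy

$$\kappa_1>\dots>\kappa_q>0. \tag{3}$$

The probe is fitted for a fixed number $T\ge0$ of steps,

$$C_{t+1}=C_t-\eta\rho^{-2}\,\nabla_D\mathcal L_{\rm sub}(W,C_t),\qquad 0<\eta<\|H\|_2^{-1}, \tag{4}$$

where $\eta$ depends on neither $C_0$ nor $\rho$. Set $G_{\rm task}=\nabla_W\mathcal L_{\rm task}(W,A)$ and $G_{\rm inv}=-\nabla_W\mathcal L_{\rm sub}(W,C_T)$, with the classifiers held fixed under differentiation. For any singular value decomposition $G_{\rm task}=\sum_{k=1}^r\sigma_ku_kv_k^\top$ with $\sigma_1\ge\dots\ge\sigma_r\ge0$, and a fixed $\epsilon_b>0$, define

$$b_k=\frac{u_k^\top G_{\rm inv}v_k}{\|G_{\rm inv}\|_F+\epsilon_b}. \tag{5}$$

**Theorem 1** (Head concentration; Anonymous, 2026, with a rate added)**.** *Almost surely on the event (3), there are nonzero numbers $\beta_1,\dots,\beta_q$ such that, as $\rho\to\infty$,*

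$$b_k=\beta_k+O(\rho^{-1})\quad(1\le k\le q),\qquad \max_{k>q}|b_k|=O(\rho^{-1}).$$

*In particular, $|b_k|=\Theta(1)$ for $k\le q$, and $\min_{k\le q}|b_k|>\max_{k>q}|b_k|$ for all large $\rho$.*

This statement contains both Theorem 1 and Proposition 1 (the fitted probe) of the AGraSS paper. As there, implied constants may depend on the fixed parameters and random draws, but not on $\rho$. Appendix A.1 gives the complete proof. Appendix A.2, which the proof does not use, shows that (3) cannot simply be omitted, although its distinctness requirement can.

## 3 PROOF BY RESCALING

### 3.1 KEY INSIGHT

Put $\tau=1/\rho$. The rescaled sample $(Qr_s+\tau\xi,\tau\ell)$ approaches $(Qr_s,0)$. Near that point the per-sample gradient is a polynomial, and away from it the growth is at most quadratic. A finite second moment therefore gives an $O(\tau)$ error. We apply this to both layers at once, with the classifier as one of the perturbed variables, so that probe fitting becomes a one-line induction.

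Each singular pair of the task gradient then nearly solves a linear system that does not depend on $\rho$. It is therefore close to an exact solution. This holds for head and tail indices alike, and it remains only to inspect the exact solutions.

### 3.2 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists the steps that are replaced. We retain from the AGraSS paper the limiting matrices in (2), the use of homogeneity and Weyl's inequality, and the role of the full rank of $\mathcal K(A)$. The idea of proving nonvanishing through a polynomial in $C_0$, with $A$ as a witness, is also theirs.

Table 1: Steps of the original proof and their replacements. Equation numbers on the left refer to the AGraSS paper.

| Original proof | This proof |
|---|---|
| Label term, gate-change probability and outer-product expansion (Eqs. 24–25 and following) | Inequality (7) |
| Moment expansions for the probe (Eq. 32) | The same inequality |
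| Closed form for $C_T$, uniform remainders and Lipschitz bound for $\mathcal K$ (Eqs. 33–34) | One-line induction |
| Appeal to singular-vector convergence for the head (Eq. 27) | Linear system (9) |
| Separate estimate for the tail (Eq. 29) | The same system |
| Second head and tail analysis for $T>0$ (Eq. 35 and following) | Not needed |

## 4 RELATED WORKS

**Low-rank gradients.** Ba et al. (2022) show that the first gradient step of a two-layer network is approximately rank one. Sonthalia et al. (2025) allow spiked, anisotropic inputs and identify a gradient component aligned with the data spike. These results concern a single loss in growing dimension, whereas Theorem 1 compares two losses in fixed dimension. On the empirical side, Huang et al. (2026) document a dominant spectral head in language-model gradients and build an optimizer that shrinks it.

**Residual arguments in perturbation theory.** Locating an approximate eigenvector or singular pair through its residual is a classical idea (Davis & Kahan, 1970; Wedin, 1972). We use only its simplest form: a fixed linear map is bounded below on the orthogonal complement of its kernel.

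## 5 CONCLUSION

The concentration theorem of AGraSS follows from one stability inequality, one linear system and one nonzero quadratic form. The argument treats all spectral indices and any fixed number of probe steps together. Like the original result, it is asymptotic in $\rho$ and claims no uniformity in $T$ or the dimensions.

## AI USE STATEMENT

This note, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## A APPENDIX

### A.1 PROOF OF HEAD CONCENTRATION

We prove one stability lemma, use it to identify the limit of every projection, and then check that the head limits are nonzero.

**Setting and tools.** We use two standard facts.

- *Weyl's inequality:* $|\sigma_k(G)-\sigma_k(G')|\le\|G-G'\|_2$ for matrices of the same size (Horn & Johnson, 2013, Section 7.3).
- The zero set of a nonzero real polynomial has Lebesgue measure zero (see Mityagin, 2015).

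Almost surely no entry of any $WQr_s$ is zero, because $Qr_s\ne0$ almost surely and $W$ is an independent Gaussian. Fix $W$, $A$ and the $r_s$ with this property and satisfying (3), and fix $\eta$. Throughout, $\tau=1/\rho\to0$.

**Lemma 1.** *If $D=\overline D+O(\tau)$ with $\overline D$ fixed, then for either label $\ell$,*

$$\tau^2\nabla_W\mathcal L_\ell(W,D)=\mathcal K(\overline D)Q^\top+O(\tau),\qquad \tau^2\nabla_D\mathcal L_\ell(W,D)=\overline DH+O(\tau). \tag{6}$$

*Proof.* The pair of per-sample gradients is

$$F(D,x,\ell)=\Big(\big[D^\top(Dh_W(x)-\ell)\odot\mathbf 1_{\{Wx>0\}}\big]x^\top,\ \ (Dh_W(x)-\ell)\,h_W(x)^\top\Big).$$

On a small ball around $p_s=(\overline D,Qr_s,0)$ the signs of $Wx$ are constant, so $F$ is a polynomial there, and hence Lipschitz. For $D$ in a bounded set, $F$ grows at most quadratically in $(x,\ell)$. Thus, for all $p=(D,x,\ell)$ with $D$ in that set,

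$$\|F(p)-F(p_s)\|\le c\,\big(\|p-p_s\|+\|p-p_s\|^2\big). \tag{7}$$

The first term covers the ball. The second covers its complement, where $\|p-p_s\|$ is bounded below. One constant $c$ serves the finitely many subjects.

Take $p=(D,\tau X,\tau\ell)=(D,Qr_s+\tau\xi,\tau\ell)$, so that $\|p-p_s\|\le c'\tau(1+\|\xi\|)$. Since $\mathbb E\|\xi\|^2<\infty$, homogeneity and (7) give

$$\tau^2\,\mathbb EF(D,X,\ell)=\mathbb EF(p)=\mathbb EF(p_s)+O(\tau)=\big(\mathcal K(\overline D)Q^\top,\ \overline DH\big)+O(\tau).\qquad\square$$

*Proof of Theorem 1.* **The gradients.** If $C_t=\overline D+O(\tau)$, then (4) and (6) give $C_{t+1}=\overline D(I-\eta H)+O(\tau)$. By induction, $C_T=C_0B+O(\tau)$, where $B$ is the $T$-th power of $I-\eta H$. The matrix $B$ is symmetric, and it is invertible because $\eta\|H\|_2<1$. By (6) again,

$$\tau^2G_{\rm task}=M+O(\tau),\qquad \tau^2G_{\rm inv}=-N+O(\tau), \tag{8}$$

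where $M=\mathcal K(A)Q^\top$ and $N=\mathcal K(C_0B)Q^\top$. Since $Q^\top Q=I_q$, there is a singular value decomposition $M=\sum_{k\le q}\kappa_k\bar u_k\bar v_k^\top$. Put $\gamma_k=\bar u_k^\top N\bar v_k$ for $k\le q$, and $\kappa_k=\gamma_k=0$ for $k>q$.

**The projections.** Fix any $k\le r$. Weyl's inequality gives $\tau^2\sigma_k=\kappa_k+O(\tau)$. Hence, by (8), the unit vectors $u_k,v_k$ satisfy the linear system

$$Mv=\kappa_ku,\qquad M^\top u=\kappa_kv \tag{9}$$

up to an error $O(\tau)$. This system does not depend on $\tau$, and a linear map is bounded below on the orthogonal complement of its kernel. So $(u_k,v_k)$ is within $O(\tau)$ of an exact solution $(u,v)$.

- If $k>q$, then $\mathcal K(A)Q^\top v=0$. As $\mathcal K(A)$ is injective, $Q^\top v=0$, and so $Nv=0$.
- If $k\le q$, then $\kappa_k$ is positive and simple. So $(u,v)=\lambda(\bar u_k,\bar v_k)$, with $\lambda^2=\|v\|^2=1+O(\tau)$.

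In both cases $u^\top Nv=\gamma_k+O(\tau)$. Multiplying the numerator and denominator of (5) by $\tau^2$ and using (8), we obtain

$$b_k=\frac{-\gamma_k+O(\tau)}{\|N\|_F+O(\tau)}\qquad(1\le k\le r). \tag{10}$$

**Nonvanishing.** Let $k\le q$. By (2), $\mathcal K(D)$ is a linear function of the symmetric matrix $D^\top D$. Hence there is a symmetric $m\times m$ matrix $S$, not depending on $C_0$, such that

$$\bar u_k^\top\mathcal K(D)Q^\top\bar v_k=\operatorname{tr}(DSD^\top)\qquad\text{for every $D$ with $m$ columns.}$$

At $D=A$ the left side equals $\kappa_k>0$, so $S\neq0$. Then $BSB$ is symmetric and nonzero, and $\gamma_k=\operatorname{tr}(C_0BSBC_0^\top)$ is a nonzero polynomial in $C_0$. Since $C_0$ has a density, almost surely $\gamma_1,\dots,\gamma_q$ are all nonzero, and in particular $N\ne0$. Now (10) is the theorem, with $\beta_k=-\gamma_k/\|N\|_F$. $\square$

### A.2 ROLE OF THE NONDEGENERACY CONDITION

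The AGraSS paper states condition (3) in its appendix rather than in the displayed theorem. The following proposition shows that some such condition is necessary, and that full rank alone suffices.

**Proposition 1.** *(a) If $\xi$ is bounded, then with positive probability all $b_k$ vanish for all large $\rho$. (b) Almost surely, $\operatorname{rank}\mathcal K(A)=q$ implies (3).*

*Proof.* (a) The parameters for which every entry of every $WQr_s$ is negative form a nonempty open set, which has positive probability. On this set all gates are closed for large $\rho$, so $G_{\rm inv}=0$.

(b) We may assume $q\ge2$. The matrix $K=\mathcal K(A)$ is a Borel function of $\omega=(V,A,r_1,\dots,r_{N_s})$, where $V=WQ$, and $\omega$ has a density. Let $\mathcal B$ be the set of $\omega$ for which $K$ has rank $q$ and a repeated singular value.

For invertible $Z\in\mathbb R^{q\times q}$, consider the invertible linear map $\Phi_Z\omega=(VZ^{-1},A,Zr_1,\dots,Zr_{N_s})$. It preserves every $Vr_s$, so it replaces $K$ by $KZ^\top$, which has the same rank. If that rank is $q$, the discriminant of the characteristic polynomial of $ZK^\top KZ^\top$ is a polynomial in $Z$ that is nonzero at $Z=\operatorname{diag}(1,\dots,q)(K^\top K)^{-1/2}$.

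Thus $\{Z:\Phi_Z\omega\in\mathcal B\}$ is null for every $\omega$. By Fubini's theorem, $\Phi_Z^{-1}\mathcal B$ is null for some $Z$, and therefore so is $\mathcal B$. $\square$
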